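# Beyond the Maximum Degree: Reducing Node-DP to Edge-DP with the Best Clipping Trade-off on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The N2E framework of Hu, Ding and Dong converts any edge-differentially private (edge-DP) mechanism into a node-DP one. It clips the graph near its maximum degree and divides the privacy budget by roughly that degree. We give a reduction that instead competes with the best clipping level for the graph and the task at hand.

Let $D_k(G)$ be the smallest maximum degree reachable by deleting at most $k$ nodes. Our error is at most three times the minimum, over all $k$, of a sum of two terms: the change in the query caused by deleting $4k$ nodes, and the edge-DP error at budget $\Theta(\varepsilon/D_k(G))$. The query may take values in any metric space, and the edge-DP mechanism is a black box that reports an error bound with its answer. The reduction preserves pure DP and solves no linear program. A single-call version needs no reported error bound.

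We also prove that, on every graph, the curve $k\mapsto\varepsilon/D_k(G)$ is optimal among clipping reductions, up to constants in both coordinates. Finally, on some $N$-node graphs, every single-call reduction, including N2E, is worse than ours by a factor $\tilde\Omega(N^{1/3})$ on one of two counting tasks.

## 1 Introduction

Graphs that record social, medical or financial relationships are sensitive, and differential privacy (DP) is the standard way to publish statistics about them. *Edge-DP* hides one relationship. *Node-DP* hides one person together with all of their relationships. The second guarantee is usually the desired one, but far more algorithms are known for the first.

Hu, Ding and Dong [11] connect the two with a general framework, N2E. It privately computes a threshold
$$\tau^*=O\Big(\deg(G)+\frac{\log\log\deg(G)+\log(1/\delta)}{\varepsilon}\Big),$$
clips the edges of $O(\log\log\deg(G)/\varepsilon)$ nodes, and runs a given edge-DP mechanism with budget $\varepsilon/(6\tau^*)$. The result is $(\varepsilon,\delta)$-node-DP. Its error is the clipping bias plus the error of that run.

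The maximum degree is often the wrong place to clip. Suppose a sparse graph contains one clique on $s$ nodes. N2E then scales its noise to $s$, although deleting the clique would change the degree histogram by only $s$ in total. For another query, the same clique could carry most of the answer. Choosing the threshold well raises two challenges.

**Challenge 1. Clipping far below the maximum degree.** The clipping rule of N2E is stable only if few nodes exceed the threshold. We need a rule that is safe at every threshold and removes nearly as few nodes as possible.

**Challenge 2. Measuring the bias privately.** The bias of an arbitrary query can have unbounded sensitivity, so it cannot serve as a selection score. One can release an answer at every threshold and compare them, but splitting the budget in this way costs a logarithmic factor.

**Problem Statement.** *Can one reduction attain the best trade-off between bias and noise for every graph and every task, while losing only a constant factor in the privacy budget?*

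### 1.1 Our Results

We show that it can. For a query $Q$ with values in a space with distance $\rho$, define
$$D_k(G)=\min_{|S|\le k}\deg(G-S),\qquad B_k(G)=\max_{|S|\le k}\rho\big(Q(G),Q(G-S)\big).$$
Thus $D_0(G)=\deg(G)$, and $D_k(G)$ is at most the $(k+1)$-st largest degree. The quantity $B_k$ is the downward query difference that [11] uses to measure bias.

Suppose an $\eta$-edge-DP mechanism has a known error bound $\mathrm{Err}(\eta,\beta')$ with failure probability $\beta'$. Our main result (Theorems 4.6 and 4.7) is an $\varepsilon$-node-DP mechanism whose error, with probability $1-\beta$, is at most
$$3\,\min_{k\ge 0}\left\{B_{4k}(G)+\mathrm{Err}\left(\Theta\Big(\frac{\varepsilon}{D_k(G)}\Big),\ \Theta\Big(\frac{\beta^4}{\log^4 D_k(G)}\Big)\right)\right\}.\tag{1}$$
The mechanism is given neither $k$ nor any information about $B_k$. The term $k=0$ already has budget $\Theta(\varepsilon/\deg(G))$ and no bias. The theorems also cover approximate DP, and graph-dependent error bounds that the edge-DP mechanism reports privately.

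| Reduction | Preserves pure DP | Clipping level | Edge budget is $\varepsilon/O(\cdot)$ | Nodes counted in the bias |
|---|---|---|---|---|
| Jain et al. [12] | no | input $D$ | $D+\log(1/\delta)/\varepsilon$ | none if $\deg(G)\le D$ |
| N2E [11] | no | maximum degree | $\tau^*$ above | $O(\log\log\deg(G)/\varepsilon)$ |
| Aden-Ali et al. [1] | no | input $D$ | $D+\mathrm{polylog}(N/\delta)/\varepsilon^2$ | none if $\deg(G)\le D$ |
| Theorem 4.4 | yes | input $k$ | $D_k(G)$ | $O(k+\log\log D_k(G)/\varepsilon)$ |
| Theorem 4.7 | yes | best $k$, automatically | $D_k(G)$ | $4k$ |

*Table 1. General reductions, for constant failure probability. The last row gives the parameters in (1).*

Three further results accompany (1).

- **No error bound is needed for a fixed $k$** (Theorem 4.4). With $k=0$, this result has the same hypotheses as the main theorem of [11]. It removes the additive terms from $\tau^*$, allows $\delta=0$, and has nearly linear overhead.
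- **The trade-off is optimal on every graph** (Theorem 4.9). A clipping reduction that clips $k$ nodes of $G$ must use budget $O(\varepsilon/D_{3k}(G))$, even if it was designed for $G$.
- **The gain is polynomial** (Theorem 4.10). No rule that picks the threshold without consulting the task comes within a factor $N^{1/3-o(1)}$ of (1) on all inputs.

## 2 Related Work

Node-DP algorithms were first built from projections and Lipschitz extensions [2, 13]. Borgs et al. [3] showed that any pure DP algorithm on a restricted class of inputs extends to all inputs, by a construction that is not efficient. Efficient general reductions were given by Jain, Smith and Wagaman [12] and by Hu, Ding and Dong [11]. Recently, Aden-Ali, Sealfon, Smith, Steinke and Ullman [1] gave a randomized projection that is stable, in an $(\varepsilon,\delta)$ sense, at any given threshold. They point out that a threshold well below the maximum degree can improve accuracy, and they take the threshold as an input.

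For particular tasks, the threshold can be tuned by the generalized exponential mechanism of Raskhodnikova and Smith [18], which is the closest predecessor of (1). It needs a low-sensitivity proxy for the bias, designed for the task. R2T [6] treats counting and sum queries. The shifted inverse mechanism [9] treats monotone real queries, in superpolynomial time in general.

We build on three existing ideas.

- The greedy scan in our clipping step, and the stability of its degrees (Lemma 4.1), come from Day, Li and Lyu [5]. We convert these degrees into sampling probabilities. Node weights that decrease linearly with degree were used by Sealfon and Ullman [20].
- Estimating bias by comparing estimators is the method of Lepski [15] and of Goldenshluger and Lepski [10]. The private versions in [14, 19] divide the budget among the estimators.
- Selection from private candidates at constant privacy cost is due to Liu and Talwar [16]; see also [17]. We use the form given by Cohen et al. [4]. It requires each candidate to have a private score, which we construct by a second, nested selection.

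## 3 Preliminaries

### 3.1 Notation

Graphs are simple and undirected, with $N$ nodes and $M$ edges. Node identifiers come from an ordered set, which induces a fixed order on all possible edges. We write $G[U]$ for an induced subgraph and $G-S$ for the result of deleting the nodes in $S$. As in [11], $\widehat N\ge N$ is a public bound. It affects only our running time.

A *task* is a map $Q$ from graphs to a pseudometric space $(\mathcal Y,\rho)$. With $D_k$ and $B_k$ as in Section 1.1, put
$$h_k=\lceil\log_2\max\{1,D_k(G)\}\rceil .$$
In asymptotic expressions we assume $\varepsilon\le10$, and degrees and logarithms are taken to be at least $1$.

### 3.2 Differential Privacy

A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(G)\in O]\le e^\varepsilon\Pr[\mathcal A(G')\in O]+\delta$$
for all neighbors $G,G'$ and all events $O$. *Node neighbors* differ by one node and its edges. *Edge neighbors* differ by one edge or by one isolated node. The latter convention, also used in [12], prevents an edge-DP mechanism from publishing the node set. A mechanism designed for a public node set meets it by treating absent nodes as isolated. We use post-processing and basic adaptive composition freely [8].

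The given mechanism $\mathcal M(H,\eta,\delta',\beta')$ is $(\eta,\delta')$-edge-DP. With probability at least $1-\beta'$, its answer $y$ satisfies $\rho(y,Q(H))\le\mathrm{Err}(H,\eta,\delta',\beta')$.

We call $\mathcal M$ *certified* if its private output is a pair $(y,r)$ with $r\ge0$ such that, with probability at least $1-\beta'$,
$$\rho(y,Q(H))\le r\le \mathrm{Err}(H,\eta,\delta',\beta').$$
Any mechanism with a known error bound that does not depend on $H$ is certified: take that bound as $r$. We write
$$\mathrm{Err}_k(G,\eta,\delta',\beta')=\max_{|S|\le k}\mathrm{Err}(G-S,\eta,\delta',\beta').$$

### 3.3 Common DP Mechanisms

**Lemma 3.1 (Sparse vector [8, Theorem 3.23]).** Let $z_0,z_1,\dots$ be queries of sensitivity $\Delta$, and let $\theta$ be fixed. Draw $\nu\sim\mathrm{Lap}(2\Delta/\alpha)$ and $\nu_j\sim\mathrm{Lap}(4\Delta/\alpha)$ independently. Releasing the first $j$ with $z_j+\nu_j\le\theta+\nu$ is $\alpha$-DP.

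The procedure $\mathrm{Select}$ takes a finite list of mechanisms whose outputs carry real scores. It draws $p$ uniformly from $[0,1]$ and runs each entry independently with probability $p$. It returns the output with the best score, breaking ties by position, or $\bot$ if nothing was run. "Best" may mean largest or smallest.

**Lemma 3.2 (Private selection [4, Theorem 1]).** If the $i$-th entry is $(\alpha,\gamma_i)$-DP, then $\mathrm{Select}$ is $(3\alpha,\sum_i\gamma_i)$-DP.

The probability that none of $n$ specified entries is run equals
$$\int_0^1(1-p)^n\,dp=\frac1{n+1}.\tag{2}$$

## 4 Methodology

### 4.1 Strawman and Roadmap

Suppose we had a node-DP answer for each threshold $1,2,4,\dots$. An answer that is far from a less clipped answer, beyond what noise explains, must be biased. The strawman releases all the answers and discards those exposed in this way. However, the budgets must sum to $\varepsilon$, so some threshold up to $D$ receives only $O(\varepsilon/\log D)$.

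We perform the comparisons without releasing them. Section 4.2 builds the answer for one threshold, and Section 4.3 derives the single-call reduction. Section 4.4 gives the private comparison procedure. Section 4.5 assembles the main result, and Section 4.6 proves the lower bounds.

### 4.2 Clipping at an Arbitrary Threshold

**Algorithm 1: $\mathrm{Clip}(G,\tau)$,** for an integer $\tau\ge1$.

1. Give every node $v$ the load $\ell_v=0$.
2. Scan the edges in the fixed order. If both endpoints have load less than $3\tau$, *accept* the edge and add $1$ to both loads.
3. Set $q_v=\min\{1,\,3-\ell_v/\tau\}$.
4. Keep each node $v$ independently with probability $q_v$. Return the subgraph of $G$ induced by the kept nodes.

Throughout this subsection $G=G'-u$, primes refer to the run on $G'$, and $q_u=0$.

**Lemma 4.1 (after [5]).** $\sum_{v\ne u}|\ell_v-\ell'_v|\le\ell'_u$.

*Proof.* Run both scans together over the edges of $G'$. We check that every step preserves the inequality.

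An accepted edge at $u$ raises the right side by $1$ and the left side by at most $1$. An edge accepted in both scans, or in neither, changes nothing.

Suppose an edge not at $u$ is accepted in exactly one scan. Just before this step, one of its endpoints has load $3\tau$ in the rejecting scan and a smaller load in the accepting scan. The term of that endpoint drops by $1$, and the term of the other endpoint rises by at most $1$. ∎

**Lemma 4.2.** Algorithm 1 has the following properties.

1. **Bounded degree.** The nodes with $q_v>0$ induce a graph of maximum degree at most $3\tau-1$.
2. **Stability.** $\|q-q'\|_1\le3$.
3. **Few deletions.** If $D_k(G)\le\tau$, then at most $4k$ nodes have $q_v<1$.

*Proof.* (1) These nodes have final load below $3\tau$, so every edge between two of them was accepted. Their induced degrees are therefore at most their loads.

(2) By Lemma 4.1, $\|q-q'\|_1\le \ell'_u/\tau+q'_u\le3$.

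(3) Choose $S$ with $|S|\le k$ and $\deg(G-S)\le\tau$. A node outside $S$ with $q_v<1$ has load above $2\tau$, so more than $\tau$ of its accepted edges go to $S$. At most $3\tau k$ accepted edges meet $S$. Hence there are at most $3k$ such nodes outside $S$. ∎

Define
$$\mathcal A[\tau,\alpha,\gamma,\beta'](G)=\mathcal M\big(\mathrm{Clip}(G,\tau),\eta,\delta',\beta'\big),\qquad
\eta=\frac{\ln(1+\alpha/3)}{3\tau},\quad \delta'=\gamma\,\frac{e^\eta-1}{e^\alpha-1}.\tag{3}$$
For bounded $\alpha$ we have $\eta=\Theta(\alpha/\tau)$ and $\delta'=\Theta(\gamma/\tau)$.

**Lemma 4.3.** $\mathcal A[\tau,\alpha,\gamma,\beta']$ is $(\alpha,\gamma)$-node-DP.

*Proof.* Fix an event $O$. Put $a=\gamma/(e^\alpha-1)$ and $g(H)=\Pr[\mathcal M(H)\in O]+a$. Since $\delta'=(e^\eta-1)a$, edge neighbors satisfy $g(H)\le e^\eta g(H')$.

For $U\subseteq V(G')$, let $f(U)=g(G'[U])$. If $G'[U\cup\{v\}]$ has maximum degree below $3\tau$, then $v$ can be removed in at most $3\tau$ edge-neighbor steps. As $e^{3\tau\eta}=1+\alpha/3$, this gives
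$$|f(U\cup\{v\})-f(U\setminus\{v\})|\le\frac\alpha3\min\{f(U\cup\{v\}),f(U\setminus\{v\})\}\le\frac\alpha3f(U).\tag{4}$$

For $x\in[0,1]^{V(G')}$, let $F(x)=\mathbb E f(U)$, where $U$ contains each $v$ independently with probability $x_v$. Then $F$ is multilinear, and
$$\partial_vF(x)=\mathbb E\,[f(U\cup\{v\})-f(U\setminus\{v\})].$$

Move $x$ in a straight line from $q$ to the coordinatewise minimum of $q$ and $q'$, and then in a straight line to $q'$. On the first segment, the set $U$ and every moving coordinate lie in the support of $q$. On the second, they lie in the support of $q'$. By Lemma 4.2(1), inequality (4) applies on both segments. So $|\partial_vF(x)|\le(\alpha/3)F(x)$ for every moving coordinate $v$.

The path has $\ell_1$ length $\|q-q'\|_1\le3$. Grönwall's inequality gives $F(q')\le e^\alpha F(q)$ and $F(q)\le e^\alpha F(q')$. Finally, $F(q)=\Pr[\mathcal A(G)\in O]+a$, the same holds for $q'$ and $G'$, and $(e^\alpha-1)a=\gamma$. ∎

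Only graphs of maximum degree below $3\tau$ occur in the algorithm or in this proof. Consequently, in all our upper bounds, the call at threshold $\tau$ needs to be private and accurate only on such graphs.

### 4.3 A Single-Call Reduction

Let $z_j(G)=\sum_{v\in V(G)}(1-q_v)$ be the expected number of nodes deleted by $\mathrm{Clip}(G,2^j)$.

**Algorithm 2,** with an integer parameter $k\ge0$.

1. Set $\theta=4k+\frac{48}{\varepsilon}\ln\frac8\beta$ and draw $\nu\sim\mathrm{Lap}(16/\varepsilon)$.
2. Find the first $j\ge0$ with $z_j(G)+\nu_j\le\theta+\nu$, where $\nu_j\sim\mathrm{Lap}(32/\varepsilon)$.
3. Set $\tau=2^j$ and return $\mathcal A[\tau,\varepsilon/2,\delta,\beta/2](G)$.

**Theorem 4.4.** For every $\delta\ge0$ and every edge-DP mechanism $\mathcal M$, Algorithm 2 is $(\varepsilon,\delta)$-node-DP. With probability at least $1-\beta$, it chooses $\tau\le 2\max\{1,D_k(G)\}$, and its error is at most
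$$\rho\big(Q(G),Q(\overline G)\big)+\mathrm{Err}\Big(\overline G,\ \frac{\ln(1+\varepsilon/6)}{3\tau},\ \Theta\Big(\frac\delta\tau\Big),\ \frac\beta2\Big).$$
Here $\overline G$ is obtained from $G$ by deleting at most
$$K=8k+\frac{192}{\varepsilon}\ln\frac{8(h_k+1)}\beta+\log_2\frac4\beta$$
nodes. On this event, the time spent outside $\mathcal M$ is $O((N+M)(h_k+1))$ after sorting the edges.

*Proof.* Since $z_j=|V(G)|-\|q\|_1$, Lemma 4.2(2) shows that $z_j$ has sensitivity at most $4$. Privacy follows from Lemmas 3.1 and 4.3.

Write $h=h_k$. By the Laplace tail bound, except with probability $\beta/8+\beta/16+\beta/16$,
$$|\nu|\le\frac{16}\varepsilon\ln\frac8\beta,\qquad \nu_h\le\frac{32}\varepsilon\ln\frac8\beta,\qquad \min_{j\le h}\nu_j\ge-\frac{32}\varepsilon\ln\frac{8(h+1)}\beta .$$
Lemma 4.2(3) gives $z_h\le4k$. The search therefore stops at some $j\le h$, and
$$z_j\le\theta+\nu-\nu_j\le4k+\frac{96}\varepsilon\ln\frac{8(h+1)}\beta .$$

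Given $j$, the number $X$ of deleted nodes is a sum of independent indicators, so $\mathbb E\,2^X\le e^{z_j}$. By Markov's inequality, $X\le2z_j+\log_2(4/\beta)$ except with probability $\beta/4$. The call to $\mathcal M$ fails with probability at most $\beta/2$. A union bound and the triangle inequality give the error bound. Each $z_j$ costs one scan. ∎

### 4.4 Private Comparison of Thresholds

We now remove the need to choose $k$. Let $\mathcal A_0,\dots,\mathcal A_J$ be mechanisms that output pairs $(y,r)$. Set
$$m=\lceil4/\beta\rceil,\qquad w_i=\frac1{2m^3(i+1)^4}.$$

**Algorithm 3.** For $0\le j\le J$, define a scored mechanism $\mathcal C_j$ as follows.

1. Draw $(y,r)$ from $\mathcal A_j(G)$.
2. Form a list with $m^2i$ copies of $\mathcal A_i$ for each $i$ with $j<i\le J$. Give an output $(y',r')$ the score $\rho(y,y')-r'$. Run $\mathrm{Select}$ for the largest score, and let $t$ be that score. Put $t=-\infty$ if the result is $\bot$.
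3. Output $y$ with score $s=\max\{r,t\}$.

Run $\mathrm{Select}$ for the smallest score on a list with $m$ copies of each $\mathcal C_j$, and return the selected $y$. All copies use fresh randomness.

The inner selection looks for the strongest evidence against an answer. The outer selection looks for the answer with the least evidence against it.

**Lemma 4.5.**

1. If each $\mathcal A_i$ is $(\alpha,\delta w_i)$-DP, then Algorithm 3 is $(12\alpha,\delta)$-DP.
2. Fix $G$, a point $y^*$, an index $h\le J$, and numbers $B,R\ge0$. Call an output $(y,r)$ of $\mathcal A_i$, for $i\ge h$, *good* if $\rho(y,y^*)\le r+B$ and, in case $i=h$, also $r\le R$. Suppose that for each $i\ge h$ the output of $\mathcal A_i(G)$ is good with probability at least $1-\beta w_i/2$. Then, with probability at least $1-\beta$, Algorithm 3 returns $\hat y$ with
$$\rho(\hat y,y^*)\le3(B+R).$$

*Proof.* The number of potential calls to $\mathcal A_i$ is
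$$n_i=m+(mi)(m^2i)\le m^3(i+1)^2 .$$
Hence $\sum_in_iw_i\le\pi^2/12<1$.

*Privacy.* For fixed $y$, the inner score is a post-processing of $(y',r')$. By Lemma 3.2 and adaptive composition, $\mathcal C_j$ is
$$\Big(4\alpha,\ \delta w_j+\delta\sum_{i>j}m^2i\,w_i\Big)\text{-DP}.$$
A second application of Lemma 3.2 gives $(12\alpha,\ \delta\sum_in_iw_i)$-DP.

*Utility.* Draw in advance the outcomes of all potential calls and the coins of all selections. Consider three events.

- (a) Every potential call to any $\mathcal A_i$ with $i\ge h$ is good. This fails with probability at most $\frac\beta2\sum_in_iw_i\le\beta/2$.
- (b) Some copy of $\mathcal C_h$ is run. By (2), this fails with probability $1/(m+1)\le\beta/4$.
- (c) In every copy of every $\mathcal C_j$ with $j<h$, the inner selection runs a copy of $\mathcal A_h$. By (2), this fails with probability at most $mh/(m^2h+1)\le\beta/4$.

Assume that all three hold. Take a copy of $\mathcal C_h$ that was run, with first draw $(y,r)$. Each pair $(y',r')$ in its inner selection is good, so
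$$\rho(y,y')-r'\le(R+B)+(r'+B)-r'=R+2B.$$
Also $r\le R$. This copy has score at most $R+2B$, so the winning score satisfies $\hat s\le R+2B$.

Let the winner be a copy of $\mathcal C_j$ with first draw $(\hat y,\hat r)$. If $j\ge h$, then
$$\rho(\hat y,y^*)\le\hat r+B\le\hat s+B\le R+3B.$$
If $j<h$, then by (c) it was compared with a good output $(y',r')$ of $\mathcal A_h$. Therefore
$$\rho(\hat y,y^*)\le\rho(\hat y,y')+\rho(y',y^*)\le(\hat s+r')+(r'+B)\le3R+3B.\qquad∎$$

The lemma assumes nothing about the accuracy of levels below $h$, and it places no upper bound on the radii of levels above $h$.

### 4.5 Combined Solution

Let $\mathcal M$ be certified. Our reduction is Algorithm 3 with $J=\lceil\log_2\widehat N\rceil$ and
$$\mathcal A_j=\mathcal A\big[2^j,\ \varepsilon/12,\ \delta w_j,\ \beta w_j/2\big].$$
By (3), level $j$ calls $\mathcal M$ with parameters
$$\eta_j=\frac{\ln(1+\varepsilon/36)}{3\cdot2^j},\qquad \delta_j=\delta w_j\frac{e^{\eta_j}-1}{e^{\varepsilon/12}-1},\qquad \beta_j=\frac{\beta w_j}2 .$$
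None of these depends on $\widehat N$, and $\delta_j=0$ when $\delta=0$.

**Theorem 4.6.** For all $\varepsilon>0$ and $\delta\ge0$, the reduction is $(\varepsilon,\delta)$-node-DP. It makes $O(\beta^{-3}\log^3\widehat N)$ calls to $\mathcal M$. After sorting the edges, each call needs $O(N+M)$ additional time and at most one evaluation of $\rho$.

*Proof.* Combine Lemma 4.3 with Lemma 4.5(1). The number of calls is at most $\sum_{i\le J}n_i$. ∎

**Theorem 4.7.** For every task $Q$, every certified mechanism $\mathcal M$ and every graph $G$, with probability at least $1-\beta$ the output satisfies
$$\rho\big(\hat y,Q(G)\big)\le3\min_{k\ge0}\Big\{B_{4k}(G)+\mathrm{Err}_{4k}\big(G,\eta_{h_k},\delta_{h_k},\beta_{h_k}\big)\Big\}.$$
With $D_k=D_k(G)$, the parameters are
$$\eta_{h_k}=\Theta\Big(\frac\varepsilon{D_k}\Big),\qquad \delta_{h_k}=\Theta\Big(\frac{\delta\beta^3}{D_k\log^4D_k}\Big),\qquad \beta_{h_k}=\Theta\Big(\frac{\beta^4}{\log^4D_k}\Big).$$

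*Proof.* Fix a minimizing $k$ and put $h=h_k$. Then $h\le J$. For each $i\ge h$ we have $2^i\ge D_k(G)$. By Lemma 4.2(3), the graph $H=\mathrm{Clip}(G,2^i)$ always has the form $G-S$ with $|S|\le4k$.

Conditionally on $H$, with probability at least $1-\beta_i$, the output $(y,r)$ satisfies
$$\rho(y,Q(G))\le r+B_{4k}(G)\qquad\text{and}\qquad r\le\mathrm{Err}_{4k}(G,\eta_i,\delta_i,\beta_i).$$
Apply Lemma 4.5(2) with $y^*=Q(G)$, $B=B_{4k}(G)$ and $R=\mathrm{Err}_{4k}(G,\eta_h,\delta_h,\beta_h)$. ∎

### 4.6 Optimality

A *clipping reduction* calls $\mathcal M$ on subgraphs of its input, with parameters of its choice. It inspects the outputs only through their radii and pairwise distances, and it returns one of the answers or $\bot$. It is *valid* if it is $(\varepsilon,\delta)$-node-DP for every output space and every edge-DP mechanism. Both of our reductions are of this kind.

A *single-call* reduction either abstains or makes one call and returns its answer. N2E is single-call, as are the reductions obtained from [1, 12].

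In this subsection, $\varepsilon\le1$ and $\delta\le\varepsilon/64$. Let $(H,\eta')$ be the subgraph and budget of the call whose answer is returned, with $\eta'=0$ for $\bot$.

In Lemma 4.8 and Theorem 4.9 we assume that a call to $\mathcal M$ with budget $\eta'$ spends at most $\eta'/2$. Any mechanism meets this condition after its budget is halved. For single-call reductions the assumption is unnecessary, since $(H,\eta')$ does not depend on $\mathcal M$.

**Lemma 4.8.** For every valid clipping reduction, every graph $G$ and every node $v$,
$$\Pr[\eta'\deg_H(v)\ge56\varepsilon]<1/10.$$

*Proof.* Modify $\mathcal M$ by attaching a fresh random bit to each answer. On a call $(H,\eta')$, the bit equals $1$ with probability $W/64$, where
$$W=\min\{32,\ e^{\eta'\deg_H(v)/2}\}$$
and an absent node has degree $0$. This probability is at most $1/2$, and it changes by a factor of at most $e^{\eta'/2}$ between edge neighbors. Its complement therefore changes by at most the same factor. So the modified mechanism stays within its budget.

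Let the distance ignore the bit. The reduction then behaves as before, and the bits do not influence its choices. If it returns $\bot$, attach a bit with $W=1$ by post-processing.

On input $G-v$, the returned bit is $1$ with probability exactly $1/64$. On input $G$, it is $1$ with probability $\mathbb E[W]/64$. Node-DP gives
$$\mathbb E[W-1]\le e^\varepsilon-1+64\delta<2.8\,\varepsilon .$$
We always have $W\ge1$. On the event in the lemma, $W-1\ge\min\{31,28\varepsilon\}=28\varepsilon$. Markov's inequality completes the proof. ∎

Say that $H$ *clips at most $k$ nodes* if some set $T$ of at most $k$ nodes meets every edge of $G$ that is missing from $H$.

**Theorem 4.9.** Fix any valid clipping reduction and any graph $G$. Suppose that, with probability at least $1/2$, we have $\eta'\ge\eta>0$ and $H$ clips at most $k$ nodes. Then
$$\eta\cdot D_{3k}(G)\le336\,\varepsilon .$$

*Proof.* Let $\mathcal E$ be the stated event. As in the LP rounding of [11], put
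$$S=\{v:\Pr[v\in T\mid\mathcal E]>1/3\}.$$
Then $|S|\le3k$. Let $D=D_{3k}(G)$, which we may assume is positive. Some node $v$ has at least $D$ edges in $G-S$. Fix $D$ of them, and let $X$ count those present in $H$.

Given $\mathcal E$, each of these edges has both endpoints outside $T$ with probability at least $1/3$. So $\mathbb E[X\mid\mathcal E]\ge D/3$. Since $X\le D$, it follows that $\Pr[X\ge D/6\mid\mathcal E]\ge1/5$. Thus $\eta'\deg_H(v)\ge\eta D/6$ with probability at least $1/10$. Lemma 4.8 forces $\eta D/6<56\varepsilon$. ∎

Suppose, then, that some such reduction attains the pair $(k,\eta)$ on $G$. The term indexed by $3k$ in Theorem 4.7 has bias $B_{12k}(G)$ and budget $\Omega(\min\{\eta,\varepsilon\})$. In this sense our reduction competes with all clipping reductions at once.

The next result shows that one call cannot achieve this. Let $G_t$ consist of $t$ disjoint stars with $t^2$ leaves each, so that $N=\Theta(t^3)$. Let $Q_1$ count edges, and let $Q_2$ count connected components that contain an edge. Both queries have edge sensitivity $1$. Let $\mathcal M$ be the Laplace mechanism, with radius $r=\ln(1/\beta')/\eta$.

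**Theorem 4.10.** Let $\varepsilon=1$ and $\beta=0.1$. On $G_t$, our reduction has error $O(t^2\log\log t)$ for $Q_1$ and $O(t)$ for $Q_2$, each with probability at least $0.9$. Every valid single-call reduction has, with probability at least $1/5$, error $\Omega(t^3)$ for $Q_1$, or else has, with probability at least $1/5$, error $\Omega(t^2)$ for $Q_2$. Abstention counts as infinite error.

*Proof.* For the upper bounds, apply Theorem 4.7. Use $k=0$ for $Q_1$. For $Q_2$ use $k=t$, noting that $D_t(G_t)=0$ and that $Q_2$ lies in $[0,t]$ on every subgraph.

For a single-call reduction, the law of $(H,\eta')$ is the same for both tasks. By Lemma 4.8 and Markov's inequality, with probability at least $4/5$, at least $t/2$ centers satisfy $\eta'\deg_H(v)<56$. On that event, either $\eta'\le112/t^2$, or these centers lose half their edges and $H$ misses at least $t^3/4$ edges. One of the two alternatives has probability at least $2/5$.

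In the first, the reduction abstains or the noise has density at most $56/t^2$. The error for $Q_2$ then exceeds $t^2/224$ with conditional probability at least $1/2$. In the second, the error for $Q_1$ is at least $t^3/4$ whenever the noise is nonpositive, which has conditional probability $1/2$. ∎

**The confidence parameter.** Under pure DP, $\beta_j$ must decrease polynomially in $j$. This follows from a packing argument of the kind used in [7].

Suppose an $\varepsilon$-node-DP algorithm counts edges within $C\deg(G)/\varepsilon$, with probability $2/3$, whenever $\deg(G)\le4^L$. Put $t=\lceil2C/\varepsilon\rceil$. For $1\le j\le L$, take $t$ disjoint stars with $4^j$ leaves each, padded with isolated nodes so that deleting the centers always leaves the same graph. The intervals $[t4^j/2,\,3t4^j/2]$ are disjoint, so group privacy gives $\frac23Le^{-t\varepsilon}\le1$. Hence $2C+\varepsilon\ge\ln(2L/3)$. This matches the factor $\ln(1/\beta_{h_0})$ that Theorem 4.7 incurs with the Laplace mechanism.

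## 5 Application

In this section $\beta$ is constant and $\delta=0$. Recall that at threshold $\tau$ the edge-DP mechanism sees only graphs of maximum degree below $3\tau$.

**Edge and triangle counting.** The edge sensitivities are $1$ and at most $3\tau$, respectively. The Laplace mechanism and Theorem 4.7 give errors
$$O\Big(\min_k\Big\{B_{4k}+\frac{D_k\log\log D_k}\varepsilon\Big\}\Big)\qquad\text{and}\qquad O\Big(\min_k\Big\{B_{4k}+\frac{D_k^2\log\log D_k}\varepsilon\Big\}\Big).$$
For edges, the term $k=0$ is the bound of [11] without its additive $\log(1/\delta)/\varepsilon^2$. Task-specific methods also avoid that additive term [6, 18].

**Maximum degree estimation.** Run the first two steps of Algorithm 2 with $k=0$. By Theorem 4.4 and Lemma 4.2(1), the output satisfies
$$D_K(G)/3<\tau\le2\max\{1,\deg(G)\},\qquad K=O(\log\log\deg(G)/\varepsilon).$$
This takes $O(\log\deg(G))$ scans of the edges, where [11] solves that many linear programs.

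**Degree distribution.** The degree histogram has $3\tau$ bins and edge sensitivity at most $4$. The Laplace mechanism has $\ell_1$ error $O((\tau+\log(1/\beta'))/\eta)$. Let $\Gamma_k$ be the largest size of the closed neighborhood of at most $k$ nodes. Deleting those nodes affects no other degree, so $B_k\le2\Gamma_k$. The $\ell_1$ error is therefore
$$O\Big(\min_k\big\{\Gamma_{4k}+D_k^2/\varepsilon\big\}\Big),$$
with no logarithmic factor. On a matching together with a disjoint $s$-clique, and for constant $\varepsilon$, this is $O(s)$. N2E with the same mechanism selects a threshold $\Omega(s)$ and has $\ell_1$ error $\Omega(s^2)$.

**Limitations.** Theorem 4.7 needs a certified mechanism; otherwise Theorem 4.4 applies. The constant in the budget of Theorem 4.7 is larger than that of N2E, and we have not evaluated the reduction experimentally. Theorem 4.9 concerns the trade-off available to clipping reductions. A node-DP algorithm designed for one particular query can have smaller error.

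## 6 Future Work

It would be useful to reduce the number of calls in Theorem 4.6 and to determine whether the factor $3$ in Theorem 4.7 is necessary. Another question is whether (1) has an analogue under continual observation, where the best threshold changes as the graph grows.

## References

[1] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

[2] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS 2013.

[3] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[4] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. ITCS 2023. arXiv:2211.12063.

[5] W.-Y. Day, N. Li, M. Lyu. Publishing graph degree distribution with node differential privacy. SIGMOD 2016.

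[6] W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. SIGMOD 2022.

[7] W. Dong, K. Yi. Universal private estimators. PODS 2023.

[8] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4), 2014.

[9] J. Fang, W. Dong, K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. CCS 2022.

[10] A. Goldenshluger, O. Lepski. Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Annals of Statistics* 39(3), 2011.

[11] Y. Hu, H. Ding, W. Dong. N2E: A general framework to reduce node-differential privacy to edge-differential privacy for graph analytics. *Proc. ACM Manag. Data* 3(6), 2025. arXiv:2511.20125.

[12] P. Jain, A. Smith, C. Wagaman. Time-aware projections: Truly node-private graph statistics under continual observation. IEEE S&P 2024.

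[13] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.

[14] C. Lalanne, S. Gadat. Privately learning smooth distributions on the hypercube by projections. arXiv:2409.10083, 2024.

[15] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35(3), 1991.

[16] J. Liu, K. Talwar. Private selection from private candidates. STOC 2019.

[17] N. Papernot, T. Steinke. Hyperparameter tuning with Rényi differential privacy. ICLR 2022.

[18] S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS 2016.

[19] S. Schluttenhofer, J. Johannes. Adaptive pointwise density estimation under local differential privacy. arXiv:2206.07663, 2022.

[20] A. Sealfon, J. Ullman. Efficiently estimating Erdős–Rényi graphs with node differential privacy. NeurIPS 2019.
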